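# Lacunary Hermite expansions and sharp worst-case N-term errors for lognormal diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the diffusion equation with lognormal coefficient $a=a_*+a_0\exp(\sum_j y_j\psi_j)$ on a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$. Prescribing only the sizes $b_j=\|\psi_j\|_{L^\infty}$, we determine the worst-case mean square error of $N$-term approximations in two regimes.

For $M<\infty$ Gaussian parameters, best $N$-term Wiener chaos truncation has worst-case error $\exp(-(c_1+o(1))N^{1/(2M)})$. Best approximation of rank $N$ has worst-case error $\exp(-(c_2+o(1))N^{2/(3M)})$. Both constants are explicit. The stochastic Galerkin method studied by Hoang and Schwab, in a fixed basis of dilated Hermite polynomials, reaches the exponent $2/(3M)$ on suitable lacunary index sets. Its parameters can be chosen to bring the constant arbitrarily close to $c_2$.

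For $b_j=\beta j^{-\alpha}$ with $\alpha>1$, the Galerkin method on the $N$ largest coefficients and best approximation of rank $N$ both have worst-case error $N^{1/2-\alpha}\exp((c_3+o(1))(\log N)^{\alpha/(2\alpha-1)})$, with $c_3$ explicit. All lower bounds are attained with source term $f=1$ and bounded, discontinuous functions $\psi_j$.

## 1 Introduction

Elliptic equations with lognormal coefficients are a standard model in uncertainty quantification. Their numerical solution is commonly measured against the best $N$-term truncation of the Wiener chaos expansion. Hoang and Schwab [14] showed that a stochastic Galerkin method converges in mean square at the rate $N^{-(1/p-1/2)}$ if $(jb_j)\in\ell^p$ for some $0<p\le1$. For reasons of stability, they expand in Hermite polynomials which are orthonormal for a wider Gaussian measure than the one in which the error is measured. They retain the $N$ largest coefficients.

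The purpose of this paper is to determine how far this result can be improved, either by other index sets or by any approximation $\sum_{k\le N}v_k(x)\varphi_k(y)$ of rank $N$. The latter class includes every approximation with values in the span of $N$ deterministic solutions. By a *worst-case error* we mean an asymptotic upper bound which holds for all data with the given $b_j$, and which is attained by one fixed choice of such data.

For $M<\infty$ parameters, set

$$
S_N=\frac\pi2\Big(\frac{N}{(b_1\cdots b_M)^2}\Big)^{\frac1{2M}},\qquad
T_N=\Big(\frac NA\Big)^{\frac2{3M}},\qquad
A=\Big(\frac4{\pi^{3/2}}\Big)^M\frac{M!\,b_1\cdots b_M}{\Gamma(3M/2+1)}. \tag{1.1}
$$

We prove that the worst-case error is $e^{-(1+o(1))S_N}$ for best $N$-term Wiener chaos truncation, and $e^{-(1+o(1))T_N}$ for rank $N$ (Theorems 5.2 and 5.3). So Wiener chaos truncation loses a power of $N$ in the exponent. Downward closed index sets and the index sets of [14] suffer the same loss.

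The Galerkin method of [14] itself can avoid this loss. In the norm of the error, dilated Hermite polynomials of neighbouring high degrees are almost linearly dependent, and most of them can be omitted. For every fixed dilation we construct index sets on which the Galerkin error is at most $e^{-(q+o(1))T_N}$. Here $q\in(0,1)$ is explicit and can be made arbitrarily close to $1$. On these spaces, even the Galerkin form without an auxiliary measure converges in mean square, at every variance.

For $b_j=\beta j^{-\alpha}$ with $\alpha>1$, we prove that the Galerkin method on the index sets of [14] and best approximation of rank $N$ share the worst-case error

$$
N^{1/2-\alpha}\exp\Big((2\alpha-1+o(1))\,(2\beta/\pi)^{\frac1{2\alpha-1}}(\log N)^{\frac{\alpha}{2\alpha-1}}\Big) \tag{1.2}
$$

(Theorems 6.2 and 6.4). In particular, no method of rank $N$ can guarantee the rate $N^{1/2-\alpha}$, even up to a power of $\log N$.

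In finite dimension, Hermite approximation bounds of the form $\exp(-cN^{1/(2M)})$ go back to Hille [13]; see also [2, 18]. For univariate functions which are analytic in a strip and have Gaussian decay, the exponent $2/3$ is known for sinc approximation [20], for truncated quadrature rules [21], and for Hermite functions with an $N$-dependent scaling [15]. What is new here is its attainment by Galerkin projection in a fixed polynomial basis, and the matching lower bound for the differential equation, with the exact constant for every $M$. For certain affine, piecewise constant coefficients, Bachmayr and Cohen [3] found a different gap between low-rank and polynomial approximation.

For $b_j=\beta j^{-\alpha}$, the result of [14] gives all rates below $\alpha-3/2$ when $\alpha>2$. From the sizes $b_j$ alone, [4, 8] give all rates below $\alpha-1$, and the summability condition has been weakened further in [7]. The exponent $\alpha-1/2$ is familiar from affine problems [6]. Our contribution in (1.2) is the exact second factor and the lower bound for a single diffusion problem. The lower bounds in [1] concern whole classes of holomorphic functions.

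Section 2 recalls the setting of [14]. Section 3 bounds the parametric derivatives, and Section 4 constructs the extremal inputs. Sections 5 and 6 treat the two regimes.

We write $\mathcal F$ for the set of finitely supported multiindices. The constants $c,C>0$ and the terms $o(1)$ may depend on the data and on fixed parameters. Real Hilbert spaces are complexified where necessary.

## 2 Problem Formulation

### 2.1 Model problem

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $V=H^1_0(D)$, with $(v,w)_V=\int_D\nabla v\cdot\nabla w\,dx$. Let $b=(b_j)$ be a finite or a summable infinite sequence of positive numbers, and put $|y|_b=\sum_jb_j|y_j|$.

We call the data $(a_*,a_0,(\psi_j),f)$ *admissible* if

$$
a_*,a_0\in L^\infty(D),\quad a_*\ge0,\quad \operatorname{ess\,inf}a_0>0,\quad \|\psi_j\|_{L^\infty(D)}=b_j,\quad f\in V'.
$$

For $|y|_b<\infty$, the coefficient $a(y)=a_*+a_0\exp(\sum_jy_j\psi_j)$ satisfies

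$$
ce^{-|y|_b}\le a(y)\le Ce^{|y|_b}. \tag{2.1}
$$

Hence there is a unique $u(y)\in V$ with

$$
\int_Da(y)\nabla u(y)\cdot\nabla v\,dx=f(v)\qquad\forall v\in V. \tag{2.2}
$$

### 2.2 Auxiliary Gaussian measures

For $\chi\ge0$ let $\gamma_\chi=\bigotimes_j\mathcal N(0,e^{2\chi b_j})$. The law of $y$ is $\gamma_0$. We write $\|\cdot\|_\chi$ for the norm of $L^2(\gamma_\chi)$ or $L^2(\gamma_\chi;V)$, and $\operatorname{dist}_\chi$ for the corresponding distance. The function $e^{|y|_b}$ has finite moments of all orders under each $\gamma_\chi$, and $\|\cdot\|_\eta\le C\|\cdot\|_\chi$ for $\eta\le\chi$; see [14, Section 2].

Let $H_n$ be the Hermite polynomials, orthonormal for $\mathcal N(0,1)$. For $\varrho\ge0$ put

$$
\sigma_j=e^{\varrho b_j},\qquad \bar b_j=\frac2\pi\sigma_jb_j,\qquad H^\varrho_\nu(y)=\prod_jH_{\nu_j}(y_j/\sigma_j).
$$

The $H_\nu^\varrho$ form an orthonormal basis of $L^2(\gamma_\varrho)$, and $u=\sum_\nu u_\nu^\varrho H^\varrho_\nu$ with $u^\varrho_\nu\in V$. The case $\varrho=0$ is the Wiener chaos expansion.

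### 2.3 Stochastic Galerkin approximation

Fix $\varrho>0$ and $0\le\vartheta<1$. For a finite set $\Lambda\subset\mathcal F$ let $X^\varrho_\Lambda=\operatorname{span}\{H^\varrho_\nu:\nu\in\Lambda\}$. The Galerkin approximation $u_\Lambda\in V\otimes X_\Lambda^\varrho$ is defined by

$$
B(u_\Lambda,v):=\int\!\!\int_Da\nabla u_\Lambda\cdot\nabla v\,dx\,d\gamma_{\vartheta\varrho}=\int f(v)\,d\gamma_{\vartheta\varrho}\qquad\forall v\in V\otimes X^\varrho_\Lambda .
$$

By (2.1) and (2.2), it is well defined and is the $B$-orthogonal projection of $u$. If $\vartheta>0$, then by [14, Theorem 2.18], which builds on [10],

$$
\|u-u_\Lambda\|_0\le C\Big(\sum_{\nu\notin\Lambda}\|u^\varrho_\nu\|_V^2\Big)^{1/2}, \tag{2.3}
$$

with $C$ independent of $\Lambda$. That theorem does not cover $\vartheta=0$ when $a_*=0$. For failures of the unweighted Galerkin method, see [17].

The best error of rank $N$ is

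$$
r_N(u)=\inf\{\operatorname{dist}_0(u,V\otimes X):\ X\subset L^2(\gamma_0),\ \dim X\le N\}.
$$

It is a lower bound for $\|u-u_\Lambda\|_0$ whenever $\#\Lambda\le N$.

## 3 Regularity of the parametric solution

The derivative bound in [14, Theorem 3.1] contains the factor $(1/\log2)^{|\nu|}$. For exact constants we need $(2/\pi)^{|\nu|}$. We obtain it from a Cayley transform of the coefficient, as in the iteration of Eyre and Milton [9].

**Theorem 3.1** *For admissible data, all $\nu\in\mathcal F$ and $|y|_b<\infty$,*

$$
\|\partial^\nu u(y)\|_V\le Ce^{|y|_b}\,|\nu|!\,(2/\pi)^{|\nu|}\,b^\nu .
$$

*Proof.* Fix $y$. Embed $V$ into $L^2(D)^d\times L^2(D)^d$ by

$$
Jv=\big(a_*^{1/2}\nabla v,\ (a(y)-a_*)^{1/2}\nabla v\big),
$$

and let $\Pi$ be the orthogonal projection onto the closed subspace $JV$. For a finitely supported real sequence $t$, put $Z=\sum_jt_jZ_j$, where $Z_j(g_1,g_2)=(0,\psi_jg_2)$. Then $\|Z_j\|\le b_j$. By (2.2), the vectors $U=Ju(y+t)$ and $U_0=Ju(y)$ satisfy

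$$
\Pi e^ZU=U_0,\qquad (I-\Pi)U=0 .
$$

Let $S=\tanh(Z/2)$ and $W=\frac12(I+e^Z)U$, so that $U=(I-S)W$ and $e^ZU=(I+S)W$. Adding the two equations gives $W+RSW=U_0$, where $R=2\Pi-I$ is unitary. For small $t$, therefore,

$$
U=(I-S)\sum_{k\ge0}(-RS)^kU_0 .
$$

The Taylor coefficients of $\tanh$ and $\tan$ have equal moduli. So this power series in $t$ is majorized, coefficient by coefficient, by

$$
\frac{1+\tan(s/2)}{1-\tan(s/2)}\,\|U_0\|=(\sec s+\tan s)\|U_0\|,\qquad s=\sum_jb_jt_j .
$$

The only singularity of $\sec s+\tan s$ in $|s|<3\pi/2$ is a simple pole at $\pi/2$. Its $n$-th derivative at $0$ is thus at most $Cn!(2/\pi)^n$. Finally, (2.1) gives $\|U_0\|\le Ce^{|y|_b/2}$ and $\|v\|_V\le Ce^{|y|_b/2}\|Jv\|$. ∎

For $\mu\le\nu$, Gaussian integration by parts shows that the coefficient of $H^\varrho_{\nu-\mu}$ in $\partial^\mu u$ is $\sigma^{-\mu}(\nu!/(\nu-\mu)!)^{1/2}u_\nu^\varrho$. Hence

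$$
\|u^\varrho_\nu\|_V\le C\Big(\frac{(\nu-\mu)!}{\nu!}\Big)^{1/2}|\mu|!\;\bar b^{\mu}\qquad(\mu\le\nu). \tag{3.1}
$$

For $b=(b_1,\dots,b_M)$ we define

$$
h(\xi)=\frac\pi2\max_j\frac{|\xi_j|}{b_j},\qquad
\omega(\nu)=\max_j\frac{\sqrt{\nu_j}}{\bar b_j},\qquad
I_T=\{\nu\in\mathbb N_0^M:\omega(\nu)\le T\}.
$$

The function $h$ is a norm on $\mathbb R^M$. The set $I_T$ is a box with $\#I_T=(1+o(1))\prod_j(\bar b_jT)^2$.

**Corollary 3.2** *If $b$ is finite and $\varrho\ge0$, then $\|u_\nu^\varrho\|_V\le C(1+\omega(\nu))^{1/2}e^{-\omega(\nu)}$. In particular, $\sum_{\nu\notin I_T}\|u_\nu^\varrho\|_V\le T^Ce^{-T}$ for $T\ge2$.*

*Proof.* It suffices to consider large $\omega(\nu)$. Let $j$ attain the maximum in $\omega(\nu)$, and put $n=\nu_j$ and $k=\lfloor\omega(\nu)\rfloor=O(\sqrt n)$. By (3.1) with $\mu=ke_j$ and Stirling's formula,

$$
\|u^\varrho_\nu\|_V\le Ck!\,\bar b_j^k(n-k)^{-k/2}\le C\sqrt k\,e^{-k}\big(k\bar b_j/\sqrt n\big)^k\le C\sqrt k\,e^{-k}.\qquad∎
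$$

## 4 Extremal inputs

A *mixture function* is a function of the form

$$
F(y)=\Big(\sum_{i=1}^m\lambda_ie^{v_i\cdot y}\Big)^{-1},\qquad \lambda_i\ge0,\quad\sum_i\lambda_i=1,\quad v_i\in\prod_j[-b_j,b_j].
$$

It is the reciprocal of the effective conductivity of a laminate along its layers; see [16]. We place such laminates in concentric shells, so that one solution contains any prescribed countable family of mixture functions.

**Proposition 4.1** *For each $t\in\mathbb N$, let finitely many mixture functions $F_{t,k}$ and weights $p_{t,k}>0$ with $\sum_kp_{t,k}=1$ be given. There are admissible data with $a_*=0$, $a_0=1$ and $f=1$ such that, for all $\chi\ge0$, $t\in\mathbb N$ and subspaces $X\subset L^2(\gamma_\chi)$,*

$$
\Big(\sum_kp_{t,k}\operatorname{dist}_\chi(F_{t,k},X)^2\Big)^{1/2}\le C\big(t\operatorname{dist}_\chi(u,V\otimes X)+e^{-t^2}\big). \tag{4.1}
$$

*The constant is independent of $t$ and $X$.*

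*Proof.* After a translation, $D$ contains the closed ball of radius $2R$ about $0$, for some $R>0$. Choose disjoint concentric shells in $\{R<|x|<2R\}$, one for each $(t,k)$, of thickness $Rp_{t,k}/(2t^2)$. Outside these shells set $\psi_j=b_j$.

Fix $(t,k)$ and drop these indices. Rescaling a fixed smooth profile gives a radial function $\phi\in C_c^\infty(D)$, $0\le\phi\le1$, which passes from $1$ to $0$ across the shell and is constant on either side. It satisfies

$$
\|\phi\|_V^2\le Ct^2/p,\qquad f(\phi)=\int_D\phi\,dx\ge c .
$$

Let $\theta$ be the polar angle of $(x_1,x_2)$, and let $K\in\mathbb N$. Divide the circle into arcs of lengths $2\pi\lambda_i$. In the shell, set $(\psi_j(x))_j=v_i$ when $K\theta$ lies in the $i$-th arc.

In the shell we then have $F(y)a(x,y)-1=P_y'(K\theta)$, where $P_y$ is periodic and Lipschitz with $|P_y|\le4\pi$. Indeed, $Fa$ is positive and has angular mean $1$. For $v\in C_c^\infty(D)$, integrate by parts first in $\theta$ and then along rays. With $\partial_\theta=x_1\partial_2-x_2\partial_1$, this gives

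$$
\int_D(Fa-1)\nabla\phi\cdot\nabla v\,dx
=-\frac1K\int_DP_y(K\theta)\nabla\phi\cdot\nabla\partial_\theta v\,dx
=\frac1K\int_DP_y(K\theta)\,\Delta\phi\;\partial_\theta v\,dx .
$$

So the left side is bounded in modulus by $CK^{-1}\|\Delta\phi\|_{L^2}\|v\|_V$. By density, this bound holds for all $v\in V$.

Take $v=u(y)$ and use (2.2). The bound $\|u(y)\|_V\le e^{|y|_b}\|f\|_{V'}$ is independent of the choices made in the shells. We can therefore choose $K$, separately for each shell, so large that

$$
\big|F(y)-(u(y),\phi)_V/f(\phi)\big|\le e^{-t^2}e^{|y|_b}.
$$

For fixed $t$, the vectors $w_k=p_{t,k}^{1/2}\phi_{t,k}/f(\phi_{t,k})$ are orthogonal in $V$ and have norm at most $Ct$. If $v\in V\otimes X$, then $(v(\cdot),w_k)_V\in X$, so that

$$
p_{t,k}^{1/2}\operatorname{dist}_\chi(F_{t,k},X)\le\|(u-v,w_k)_V\|_\chi+Cp_{t,k}^{1/2}e^{-t^2}.
$$

Summing squares and applying Bessel's inequality proves (4.1). ∎

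For finite $b$ and a subspace $X\subset L^2(\gamma_\chi)$, define

$$
d_\chi(X)=\sup_{\xi\in\mathbb R^M}e^{-h(\xi)}\operatorname{dist}_\chi(e^{i\xi\cdot y},X).
$$

One solution is essentially as hard to approximate as this whole family of damped plane waves.

**Proposition 4.2** *Let $b$ be finite. There are admissible data with $a_*=0$, $a_0=1$ and $f=1$ with the following property. For each $\chi\ge0$ there are $C$ and $T_0$ such that, for all $T\ge T_0$ and all subspaces $X\subset L^2(\gamma_\chi)$,*

$$
d_\chi(X)\ge e^{-T}\quad\Longrightarrow\quad\operatorname{dist}_\chi(u,V\otimes X)\ge T^{-C}e^{-T}.
$$

*Proof.* Let $v$ run over the $m=2^M$ vertices of $\prod_j[-b_j,b_j]$. For $\lambda$ in the probability simplex $\Sigma$, put $F_\lambda=(\sum_v\lambda_ve^{v\cdot y})^{-1}$. If $\operatorname{Re}z_v>0$ and $\sum_vz_v=1$, the Feynman parameter formula reads

$$
\prod_v\Gamma(z_v)e^{-z_v\,v\cdot y}=\int_\Sigma F_\lambda(y)\prod_v\lambda_v^{z_v-1}\,d\lambda . \tag{4.2}
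$$

It follows by substituting $s=r\lambda$ in $\prod_v\int_0^\infty s_v^{z_v-1}\exp(-s_ve^{v\cdot y})\,ds_v$.

Given $\xi$, write $\xi=\frac2\pi h(\xi)\sum_v\mu_vv$ with $\mu\in\Sigma$, and set $\eta_v=h(\xi)(\mu_v-\mu_{-v})/\pi$. Then

$$
\sum_v\eta_v=0,\qquad\sum_v\eta_vv=\xi,\qquad\frac\pi2\sum_v|\eta_v|\le h(\xi).
$$

With $z_v=1/m-i\eta_v$, the left side of (4.2) is $e^{i\xi\cdot y}\prod_v\Gamma(z_v)$. By Stirling's formula, $|\Gamma(z_v)|\ge c(1+|\eta_v|)^{-1/2}e^{-\pi|\eta_v|/2}$. Let $\mathbb P$ be the probability measure on $\Sigma$ with density proportional to $\prod_v\lambda_v^{1/m-1}$. We obtain

$$
e^{-h(\xi)}\operatorname{dist}_\chi(e^{i\xi\cdot y},X)\le C(1+|\xi|)^{m/2}\int_\Sigma\operatorname{dist}_\chi(F_\lambda,X)\,d\mathbb P(\lambda). \tag{4.3}
$$

We have $|F_\lambda-F_{\lambda'}|\le e^{3|y|_b}\|\lambda-\lambda'\|_{\ell^1}$. For each $t$, partition $\Sigma$ into finitely many cells of $\ell^1$-diameter at most $e^{-t^2}$, and discard the null cells. Apply Proposition 4.1 with one $F_\lambda$ from each cell, weighted by the probability of the cell. The integral in (4.3) is then bounded by the right side of (4.1), with a larger constant.

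Use (4.3) when $h(\xi)\le t^2$, and the trivial bound $e^{-t^2}$ otherwise. This gives

$$
d_\chi(X)\le Ct^{m+1}\big(\operatorname{dist}_\chi(u,V\otimes X)+e^{-t^2}\big).
$$

The choice $t=\lceil\sqrt{2T}\rceil$ completes the proof. ∎

## 5 N-term approximation with finitely many parameters

In this section $b=(b_1,\dots,b_M)$, and $A$, $S_N$, $T_N$ are as in (1.1).

### 5.1 Phase space estimates

Let $Q(x)=\sum_j\kappa_jx_j^2$ on $\mathbb R^M$, with $\kappa_j>0$. Then

$$
\operatorname{vol}\{h\le s\}=\Big(\frac{4s}\pi\Big)^M\prod_jb_j,\qquad
\operatorname{vol}\{Q\le s\}=\frac{(\pi s)^{M/2}}{\Gamma(M/2+1)}\prod_j\kappa_j^{-1/2}.
$$

A Beta integral gives

$$
(2\pi)^{-M}\operatorname{vol}\{(x,\xi):Q(x)+h(\xi)\le t\}=A_Qt^{3M/2},\qquad A_Q=A\prod_j(4\kappa_j)^{-1/2}.
$$

We convert this volume into a dimension count, in the spirit of Widom's eigenvalue asymptotics [22]. For $\tau,\delta>0$ consider the functions

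$$
g_{x,\xi}(y)=e^{-\tau|y-x|^2+i\xi\cdot y},\qquad(x,\xi)\in\delta\mathbb Z^M\times2\pi\mathbb Z^M .
$$

*They form a frame of $L^2(\mathbb R^M)$ if $\delta<1$, and a Riesz sequence if $\delta>1$.* For $M=1$ this is the theorem of Lyubarskii and Seip–Wallstén; see [19] and [12, Chapter 7]. The general case follows by taking tensor products. The number of lattice points with $Q(x)+h(\xi)\le t$ is

$$
(1+o(1))\,\delta^{-M}A_Qt^{3M/2}\qquad(t\to\infty). \tag{5.1}
$$

We write $\hat\varphi$ for the unitary Fourier transform, with kernel $(2\pi)^{-M/2}e^{-i\xi\cdot y}$.

**Lemma 5.1**

*(i) For large $T$ there are subspaces $Y_T\subset L^2(\mathbb R^M)$ with $\dim Y_T\le(1+o(1))A_QT^{3M/2}$ and*

$$
\operatorname{dist}(e^{-Q}\varphi,Y_T)\le e^{-T}\|e^h\hat\varphi\|_{L^2}\qquad\forall\varphi\in L^2(\mathbb R^M).
$$

*(ii) Uniformly over subspaces $X\subset L^2(\gamma_0)$ with $\dim X\le N$, we have $d_0(X)\ge e^{-(1+o(1))T_N}$.*

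*Proof.* Fix a small $\varepsilon>0$.

(i) Take $\delta=1-\varepsilon$, and take $\tau$ so large that $\tau/(\tau+\kappa_j)\ge1-\varepsilon$ for all $j$. Completing the square shows that the Fourier transform of $e^{-Q}g_{x,\xi}$ at $\eta$ has modulus at most $Ce^{-(1-\varepsilon)Q(x)-c|\eta-\xi|^2}$. Since $h(\eta)\ge h(\xi)-h(\eta-\xi)$, Plancherel's theorem yields

$$
|(e^{-Q}\varphi,g_{x,\xi})|\le Ce^{-(1-\varepsilon)(Q(x)+h(\xi))}\|e^h\hat\varphi\|_{L^2}.
$$

Expand $e^{-Q}\varphi$ in the canonical dual frame, and keep the terms with $Q(x)+h(\xi)\le T/(1-2\varepsilon)$. For large $T$ the remainder is at most $e^{-T}\|e^h\hat\varphi\|_{L^2}$. Now use (5.1) and let $\varepsilon\to0$.

(ii) Take $Q(x)=|x|^2/4$, so that $A_Q=A$, and take $\delta=1+\varepsilon$. The functions $G_{x,\xi}=e^{Q}g_{x,\xi}$ form a Riesz sequence in $L^2(\gamma_0)$. With $x'=4\tau x/(4\tau-1)$,

$$
G_{x,\xi}(y)=e^{\tau|x|^2/(4\tau-1)}\,e^{-(\tau-1/4)|y-x'|^2+i\xi\cdot y}.
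$$

For $\tau$ large enough, we can therefore write $G_{x,\xi}=\int k(\eta)e^{i\eta\cdot y}d\eta$ with $\int|k|e^h\,d\eta\le Ce^{(1+\varepsilon)(Q(x)+h(\xi))}$. It follows that

$$
\operatorname{dist}_0(G_{x,\xi},X)\le Ce^{(1+\varepsilon)(Q(x)+h(\xi))}d_0(X).
$$

By (5.1), for large $N$ the number of lattice points with $Q(x)+h(\xi)\le(1+\varepsilon)T_N$ exceeds $N$ and is $O(N)$. Some combination of the corresponding $G_{x,\xi}$, with coefficient vector of Euclidean norm $1$, is thus orthogonal to $X$. Its norm equals its distance from $X$, whence

$$
c\le C\sqrt N\,e^{(1+\varepsilon)^2T_N}d_0(X).
$$

Let $\varepsilon\to0$. ∎

### 5.2 Lower bounds

By Corollary 3.2 with $\varrho=0$, the best $N$-term Wiener chaos error is at most $e^{-(1+o(1))S_N}$ for all admissible data.

**Theorem 5.2** *Let $b$ be finite. For the data of Proposition 4.2 the following hold.*

*(a) $r_N(u)\ge e^{-(1+o(1))T_N}$.*

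*(b) The best $N$-term Wiener chaos error equals $e^{-(1+o(1))S_N}$.*

*(c) Fix $\varrho>0$. Let $\Lambda$ be either a downward closed set with $\#\Lambda\le N$, or a set of indices of $N$ largest $\|u^\varrho_\nu\|_V$. Then $\operatorname{dist}_0(u,V\otimes X^\varrho_\Lambda)\ge e^{-(1+o(1))S_N}$.*

*Proof.* Part (a) follows from Lemma 5.1(ii) and Proposition 4.2.

Fix $\varrho\ge0$ and $\nu$. Let $X$ be the orthogonal complement of $H_\nu^\varrho$ in $L^2(\gamma_\varrho)$, so that $\operatorname{dist}_\varrho(u,V\otimes X)=\|u^\varrho_\nu\|_V$. For $\xi_j=\sqrt{\nu_j}/\sigma_j$ we have $h(\xi)=\omega(\nu)$. The generating function of the Hermite polynomials gives

$$
\operatorname{dist}_\varrho(e^{i\xi\cdot y},X)=\prod_j\Big(\frac{\nu_j^{\nu_j}e^{-\nu_j}}{\nu_j!}\Big)^{1/2}\ge c\prod_j(1+\nu_j)^{-1/4}.
$$

Proposition 4.2 and Corollary 3.2 now show that

$$
\|u_\nu^\varrho\|_V=e^{-(1+o(1))\omega(\nu)}\qquad(|\nu|\to\infty). \tag{5.2}
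$$

For $\varrho=0$, the count of $I_T$ then shows that the $(N+1)$-st largest coefficient has norm $e^{-(1+o(1))S_N}$. This proves (b).

If $\Lambda$ is downward closed, then $X_\Lambda^\varrho=X_\Lambda^0$, and (b) applies. By (5.2), the indices of the $N$ largest coefficients lie in a box $I_T$ with $\#I_T=(1+o(1))N$. This box is downward closed, so (c) follows. ∎

### 5.3 Lacunary index sets

We select indices by the principle of maximal volume, known from matrix approximation [11] and from reduced bases [5]. A reward for each selected index makes the resulting space both accurate and stable.

**Theorem 5.3** *Let $b$ be finite, $\varrho>0$ and $0\le\vartheta<1$, and put*

$$
q=\prod_{j=1}^M\big(e^{-2\vartheta\varrho b_j}-e^{-2\varrho b_j}\big)^{1/(3M)}.
$$

*There are sets $\Lambda_N$ with $\#\Lambda_N\le N$, depending only on $N,b,\varrho,\vartheta$, such that for all admissible data*

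$$
\|u-u_{\Lambda_N}\|_0\le e^{-(q+o(1))T_N}.
$$

*Moreover, $r_N(u)\le e^{-(1+o(1))T_N}$ for all admissible data.*

*Proof.* Write $\chi=\vartheta\varrho$, $X_\Lambda=X^\varrho_\Lambda$ and $E_\nu=e^{-\omega(\nu)}H_\nu^\varrho$. Let $T$ be large.

*Step 1: selection.* Choose $\Lambda=\Lambda(T)\subset I_T$ to maximize

$$
e^{T\#\Lambda}\,\det\big((E_\mu,E_\nu)_{L^2(\gamma_\chi)}\big)_{\mu,\nu\in\Lambda}^{1/2},
$$

where the empty determinant is $1$. Comparing with the sets obtained by adding or removing one index, we find

$$
\operatorname{dist}_\chi(E_\nu,X_\Lambda)\le e^{-T}\quad(\nu\in I_T),\qquad
\operatorname{dist}_\chi(E_\nu,X_{\Lambda\setminus\{\nu\}})\ge e^{-T}\quad(\nu\in\Lambda). \tag{5.3}
$$

The second inequality implies

$$
\Big\|\sum_{\nu\in\Lambda}w_\nu E_\nu\Big\|_\chi\ge e^{-T}\max_\nu\|w_\nu\| \tag{5.4}
$$

for scalar coefficients. Testing with unit vectors extends it to $w_\nu\in V$. Since $\|E_\nu\|_\varrho\le1$ and $\#I_T\le T^C$, we deduce

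$$
\|w\|_\varrho\le T^Ce^T\|w\|_\chi\qquad\forall w\in V\otimes X_\Lambda. \tag{5.5}
$$

*Step 2: cardinality.* Put $4\kappa_j=e^{-2\chi b_j}-e^{-2\varrho b_j}$. Then $d\gamma_\chi/d\gamma_\varrho=C_0^2e^{-2Q}$ for a constant $C_0$, and $A_Q=Aq^{-3M/2}$.

Multiplication by the square root of the Lebesgue density of $\gamma_\chi$ maps $L^2(\gamma_\chi)$ isometrically onto $L^2(\mathbb R^M)$. It takes $E_\nu$ to $C_0e^{-\omega(\nu)}e^{-Q}\varphi_\nu$, where $\varphi_\nu$ is $H_\nu^\varrho$ times the square root of the density of $\gamma_\varrho$.

Hermite functions are eigenfunctions of the Fourier transform. Under the probability measure $|\hat\varphi_\nu|^2d\xi$, the variable $z=2\sigma_j\xi_j$ therefore has law $H_n(z)^2\,\mathcal N(0,1)(dz)$, with $n=\nu_j$. Taylor expansion of $H_n(z+s)$ gives

$$
\int e^{sz}H_n(z)^2\,\mathcal N(0,1)(dz)=e^{s^2/2}\sum_{k=0}^n\binom nk\frac{s^{2k}}{k!}\le e^{s^2/2+2|s|\sqrt n}.
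$$

As $e^{2h(\xi)}\le\sum_{j,\pm}\exp(\pm2\sigma_j\xi_j/\bar b_j)$, we obtain $\|e^h\hat\varphi_\nu\|_{L^2}\le Ce^{\omega(\nu)}$.

Fix $\varepsilon>0$. By Lemma 5.1(i), the image of every $E_\nu$ lies within $Ce^{-(1+\varepsilon)T}$ of $Y=Y_{(1+\varepsilon)T}$. Suppose that $\#\Lambda>\dim Y$. Then some combination of the images with $\nu\in\Lambda$, whose largest coefficient has modulus $1$, is orthogonal to $Y$. Its norm is at most $T^Ce^{-(1+\varepsilon)T}$, which contradicts (5.4) for large $T$. Hence

$$
\#\Lambda(T)\le(1+o(1))A(T/q)^{3M/2}. \tag{5.6}
$$

*Step 3: Galerkin error.* Truncate the expansion of $u$ to $I_T$, and replace each $E_\nu$ by its $L^2(\gamma_\chi)$-projection onto $X_\Lambda$. By Corollary 3.2, (5.3) and (5.5), the resulting $v\in V\otimes X_\Lambda$ satisfies

$$
\|u-v\|_\chi\le T^Ce^{-T},\qquad\|u-v\|_\varrho\le T^Ce^T. \tag{5.7}
$$

On $\{Q(y)\le5T\}$ we have $a^{\pm1}\le e^{C\sqrt T}$. On its complement, $(1+a)e^{-2Q}\le Ce^{-8T}$. With $\|w\|_B^2=B(w,w)$, it follows for all $w\in L^2(\gamma_\varrho;V)$ that

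$$
\|w\|_B\le e^{C\sqrt T}\|w\|_\chi+Ce^{-4T}\|w\|_\varrho,\qquad
\|w\|_\chi\le e^{C\sqrt T}\|w\|_B+Ce^{-4T}\|w\|_\varrho .
$$

The first inequality and (5.7) give $\|u-v\|_B\le e^{-T+C\sqrt T}$. The second and (5.5) give $\|w\|_\chi\le2e^{C\sqrt T}\|w\|_B$ on $V\otimes X_\Lambda$.

Since $u_\Lambda-v$ is the $B$-orthogonal projection of $u-v$, we have $\|u_\Lambda-v\|_B\le\|u-v\|_B$. Therefore

$$
\|u-u_\Lambda\|_0\le C\big(\|u-v\|_\chi+\|u_\Lambda-v\|_\chi\big)\le e^{-T+C\sqrt T}.
$$

By (5.6), we can choose $T=(q+o(1))T_N$ with $\#\Lambda(T)\le N$. This proves the first assertion. The second follows because $q\to1$ when $\vartheta=0$ and $\varrho\to\infty$. ∎

The set $\Lambda_N$ occupies a fraction $O(N^{-1/3})$ of the box $I_T$. By Theorem 5.2(c), downward closed sets cannot achieve the same error. For $M=1$, the worst-case errors of Wiener chaos truncation and of rank $N$ are, respectively,

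$$
\exp\Big(-(1+o(1))\frac{\pi\sqrt N}{2b_1}\Big)\qquad\text{and}\qquad
\exp\Big(-(1+o(1))\Big(\frac{3\pi^2N}{16b_1}\Big)^{2/3}\Big).
$$

## 6 N-term approximation with algebraically decaying inputs

In this section $b_j=\beta j^{-\alpha}$ for $j\in\mathbb N$, with $\alpha>1$ and $\beta>0$. For $t>0$, define $\ell(t)>0$ by

$$
\ell(t)^{2\alpha-1}=(2\beta/\pi)\,t^\alpha . \tag{6.1}
$$

As $t\to\infty$, we have $\log t=o(\ell(t))$ and $\ell(t)\log t=o(t)$.

### 6.1 Summability near the critical exponent

**Proposition 6.1** *Let $\varrho\ge0$ and $p=(1+\delta)/\alpha$. For admissible data, as $\delta\downarrow0$,*

$$
\log\sum_{\nu\in\mathcal F}\|u_\nu^\varrho\|_V^p\le\Big(1-\frac1\alpha+o(1)\Big)\Big(\frac{(2\beta/\pi)^{1/\alpha}}{\delta}\Big)^{\alpha/(\alpha-1)}.
$$

*Proof.* We may assume that $p\le p_0$ for a fixed $p_0<1$. All constants below are uniform in $p$.

Fix an integer $r>2\alpha$, so that $K=\sum_{k\ge r}((k-r)!/k!)^{1/(2\alpha)}$ is finite. Apply (3.1) with $\mu_j=\min(\nu_j,r)$. Sum first over the $\nu$ which give the same $\mu$, and then over $|\mu|=n$. With $x_j=\bar b_j^p$ and $P(s)=1+s+\dots+s^{r-1}+Ks^r$, this yields

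$$
\sum_\nu\|u^\varrho_\nu\|_V^p\le C\sum_{n\ge0}(n!)^p\,[z^n]\prod_jP(zx_j), \tag{6.2}
$$

where $[z^n]$ denotes the coefficient of $z^n$.

We have $\log P(s)\le s+C\min(s,s^2)$ for $s\ge0$, and $x_j\le C/j$. Put $\Xi=\sum_jx_j$. For $z\ge1$ it follows that

$$
\prod_jP(zx_j)\le\exp\big(\Xi z+Cz\log(ez)\big).
$$

For $n\ge1$, bound the coefficient in (6.2) by $z^{-n}\prod_jP(zx_j)$ at $z=n^p$. By Stirling's formula, for each small $\varepsilon>0$ the $n$-th term of (6.2) is at most

$$
Cn\exp\big(-pn+\Xi n^p+Cn^p\log(en)\big)\le C_\varepsilon e^{-\varepsilon n}\exp\big(\Xi n^p-(p-2\varepsilon)n\big).
$$

The last exponent is at most

$$
(1-p)\,\Xi^{1/(1-p)}\big(p/(p-2\varepsilon)\big)^{p/(1-p)}.
$$

Since $\sigma_j\to1$, we have $\Xi=(1+o(1))(2\beta/\pi)^{1/\alpha}/\delta$. Since $\delta\log\delta\to0$, we also have $\Xi^{1/(1-p)}=(1+o(1))\Xi^{\alpha/(\alpha-1)}$. Sum over $n$, let $\delta\to0$, and then let $\varepsilon\to0$. ∎

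**Theorem 6.2** *Let $b_j=\beta j^{-\alpha}$ with $\alpha>1$, and let $\varrho>0$ and $0<\vartheta<1$. For admissible data, let $\Lambda_N$ be a set of indices of $N$ largest $\|u^\varrho_\nu\|_V$. Then*

$$
r_N(u)\le\|u-u_{\Lambda_N}\|_0\le N^{1/2-\alpha}\exp\big((2\alpha-1+o(1))\,\ell(\log N)\big).
$$

*Proof.* By (2.3) and Stechkin's lemma, the Galerkin error is at most $CN^{1/2-1/p}(\sum_\nu\|u^\varrho_\nu\|_V^p)^{1/p}$.

Put $\ell=\ell(\log N)$, $\delta=\ell/\log N$ and $p=(1+\delta)/\alpha$. Then $N^{1/2-1/p}\le N^{1/2-\alpha}e^{\alpha\ell}$. By (6.1), the last factor in Proposition 6.1 equals $\ell$. Hence $(\sum_\nu\|u^\varrho_\nu\|_V^p)^{1/p}\le e^{(\alpha-1+o(1))\ell}$. ∎

### 6.2 The matching lower bound

The lower bound comes from interactions of about $\ell(\log N)$ distinct variables. We first count them.

**Lemma 6.3** *Let $2\le n\le J$ be integers and let $Y\ge(4J)^n$. The number of sets $S\subset\{J+1,J+2,\dots\}$ with $\#S=n$ and $\prod_{j\in S}j\le Y$ is at least*

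$$
\frac{Y\,(\log Y-n\log(4J))^{n-1}}{2\,n!\,(n-1)!}.
$$

*Proof.* Choose distinct $j_1,\dots,j_{n-1}>J$ with product $P\le Y/(4J)$. There remain at least $Y/P-J-n\ge Y/(2P)$ choices for $j_n$.

If $\varphi\ge0$ is nonincreasing, its sum over the integers $j>J$, with fewer than $n$ of them omitted, is at least $\int_{4J}^\infty\varphi$. Apply this successively to $j_{n-1},\dots,j_1$. The sum of $1/P$ over all choices is then at least

$$
\int_{x_i\ge4J,\ \prod_ix_i\le Y/(4J)}\ \prod_{i=1}^{n-1}\frac{dx_i}{x_i}=\frac{(\log Y-n\log(4J))^{n-1}}{(n-1)!}.
$$

Each set is counted at most $n!$ times. ∎

**Theorem 6.4** *Let $b_j=\beta j^{-\alpha}$ with $\alpha>1$. There are admissible data with $a_*=0$, $a_0=1$ and $f=1$ such that*

$$
r_N(u)\ge N^{1/2-\alpha}\exp\big((2\alpha-1+o(1))\,\ell(\log N)\big).
$$

*Proof.* We specify the families in Proposition 4.1 for large $t$. The remaining ones are arbitrary.

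Let $n$ be the least even integer with $n\ge\ell(t)$, and put

$$
J=t^2,\qquad Y=e^{t+\varepsilon_tn}(n!)^2t^{-n},\qquad 0\le\varepsilon_t\le1 .
$$

Then $\log Y-n\log(4J)=(1+o(1))t$. So the family $\mathcal S$ of sets in Lemma 6.3 has at least $e^{t+\varepsilon_tn+o(n)}$ members, uniformly in $\varepsilon_t$. Choose $\varepsilon_t\to0$ such that $\#\mathcal S\ge2e^t$.

Let $I=\{j:J<j\le Y\}$. For $\zeta\in\{\pm1\}^I$, consider the mixture functions

$$
F_\zeta(y)=\operatorname{sech}\Big(\sum_{j\in I}\zeta_jb_jy_j\Big),
$$

with equal weights $2^{-\#I}$. For $S\subset I$, let $G_S=2^{-\#I}\sum_\zeta\big(\prod_{j\in S}\zeta_j\big)F_\zeta$. This function is odd in $y_j$ for $j\in S$ and even in the other variables. The $G_S$ are therefore mutually orthogonal in $L^2(\gamma_0)$.

Let $S\in\mathcal S$ and $s^2=\sum_{j\in I}b_j^2\le\beta^2/t^2$, and let $Z$ be a standard Gaussian variable. Test $G_S$ against $\prod_{j\in S}y_j$, integrate by parts, and use $\operatorname{sech}x=\int_0^\infty\cos(\xi x)\operatorname{sech}(\pi\xi/2)\,d\xi$. Since $n$ is even,

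$$
\|G_S\|_0\ge\big|\mathbb E\operatorname{sech}^{(n)}(sZ)\big|\prod_{j\in S}b_j
\ge\beta^nY^{-\alpha}\int_0^\infty\xi^ne^{-\pi\xi/2}e^{-s^2\xi^2/2}\,d\xi .
$$

Apply Jensen's inequality to the probability density proportional to $\xi^ne^{-\pi\xi/2}$. As $sn\to0$, we obtain

$$
\|G_S\|_0\ge g:=c\,n!\,(2\beta/\pi)^nY^{-\alpha}.
$$

Now let $\dim X\le e^t$. The squared norms of the projections onto $X$ of an orthonormal family sum to at most $\dim X$. Parseval's identity on $\{\pm1\}^I$ thus gives

$$
2^{-\#I}\sum_\zeta\operatorname{dist}_0(F_\zeta,X)^2=\sum_{S\subset I}\operatorname{dist}_0(G_S,X)^2\ge g^2(\#\mathcal S-\dim X)\ge g^2e^t .
$$

By Stirling's formula and (6.1),

$$
ge^{t/2}=e^{(1/2-\alpha)t+o(n)}\Big(\frac{2\beta}\pi\,t^\alpha\Big(\frac en\Big)^{2\alpha-1}\Big)^n=e^{(1/2-\alpha)t+(2\alpha-1+o(1))n}.
$$

Apply (4.1) with $t=\lceil\log N\rceil$. The factor $Ct$ is $e^{o(n)}$, and the term $e^{-t^2}$ is negligible. ∎

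## 7 Concluding Remarks

Theorems 6.2 and 6.4 together prove (1.2). They also show that $2/\pi$ cannot be lowered in Theorem 3.1, since a smaller constant would carry over to Theorem 6.2.

The lower bounds concern the class in which the semidiscrete results of [14] are proved, where only the sizes of the $\psi_j$ enter. The extremal functions $\psi_j$ are discontinuous, and the extremal fields are not claimed to be stationary. Spatial smoothness or localized supports may allow faster convergence. We make no claim about the Finite Element rates in [14, Section 5].

The sets of Theorem 5.3 are determined by a Gram matrix of polynomials and require no solution of the differential equation. We have not estimated the cost of finding them or of solving the resulting Galerkin system. The exponent $2/(3M)$ is optimal for every $\varrho>0$ and $0\le\vartheta<1$, and the constant in $T_N$ is optimal for rank $N$. We do not claim that the factor $q$ is optimal for fixed $\varrho$ and $\vartheta$.
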